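\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Optimal Distributed $\mathcal H_2$ Control by Dynamic Output Feedback:\\ NP-Hardness of the Two-Gain Design and a Closed Form under Link Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $\mathcal H_2$ optimal synchronization of identical linear agents with relative output measurements on a connected undirected graph, under the standard regularity assumptions. We first consider the observer based protocols with two common gains studied by Jiao, Trentelman and Camlibel. Deciding exactly whether such a protocol can meet a given cost bound is shown to be NP-hard on every fixed graph with rational weights, except the uniformly weighted complete graph. We then leave the form of the protocol free, and assume that measurements and messages are subject to the same positive latencies. In this setting an optimal protocol exists among all causal protocols, linear or not, and we give it and its cost in closed form. It separates into the two Riccati equations of one agent and a least squares problem that involves only the network. For equal link latencies we also find the optimum over identical, diffusively coupled, linear time-invariant controllers. Unless the single-agent optimal controller is zero, the two optima coincide if and only if the graph is distance-regular with equal weights.
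\end{abstract}

\section{Introduction}

A basic task in the control of multi-agent systems is to synchronize the agents at the smallest possible quadratic cost, using only relative measurements and communication between neighbors. Exact solutions are rare. An optimal coupling gain for single integrators was found in \cite{CaoRen}. For general agents, the usual approach is to establish an upper bound on the cost of a Riccati based design, see e.g.\ \cite{BK,LDC,JTC18}.

Jiao, Trentelman and Camlibel \cite{JTC} carried out this approach for dynamic output feedback. Their protocol has an observer gain and a feedback gain, both common to all agents, and they give sufficient conditions for its $\mathcal H_2$ cost to lie below a given bound. They leave open whether an optimal protocol exists and whether the optimal control problem has a closed form solution.

A second line of work starts from the information available to the agents and does not prescribe a form for the controller. If information travels at least as fast as the effect of the inputs, linear controllers are optimal \cite{Radner,HoChu} and the design problem is convex \cite{RCL}. For delays that accumulate along paths, the discrete-time problem has been solved explicitly for state feedback \cite{LL}, and has been reduced to a network-sized quadratic program for output feedback \cite{LD}. In continuous time, \cite{MMR} reduces a coordination problem for identical stable agents with measured states and one common delay to a single-agent problem. The output feedback solution in \cite{KL} allows heterogeneous agents, but it also has one delay for all paths, and its Riccati equations grow with the network. In both papers each agent measures its own state or output. The additional difficulties caused by relative measurements are discussed in \cite{JB}.

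The present paper shows that the optimal design is intractable for the prescribed form of the protocol, and that it has an explicit solution when this form is replaced by a constraint on the speed of information. Under the standard regularity assumptions, our contributions are as follows.
\begin{enumerate}[1)]
\item On every fixed connected graph with rational weights, other than the uniformly weighted complete graph, it is NP-hard to decide whether the design problem of \cite{JTC} has a solution. This holds for agents with one input and one measurement (Theorem~\ref{thm:hard}). The result concerns exact decision and does not exclude approximation.
\item Suppose that measurements and messages are subject to the same positive latencies, which satisfy the triangle inequality. Then the minimum cost over all causal protocols with mean square bounded disagreement is attained, and equals
\begin{equation}\label{eq:main}
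\tr(L)\,J_0+\int_0^\infty r(\tau)\,\|F_0e^{A\tau}G_0\|^2\,d\tau .
\end{equation}
Here $L$ is the Laplacian, $J_0,F_0,G_0$ are the optimal cost and gains of a single agent, and $r$ is an explicit step function that depends only on the network. The agents may be unstable. For equal link latencies the same formula, with a different $r$, gives the optimum over linear diffusive protocols (Theorem~\ref{thm:opt}).
\item If $F_0e^{A\tau}G_0\not\equiv0$, linear diffusive protocols attain the unrestricted optimum exactly on the distance-regular graphs with equal weights (Theorem~\ref{thm:drg}).
\end{enumerate}
To our knowledge, \eqref{eq:main} is the first closed form optimum for output feedback synchronization of general identical agents with multi-hop latency on an arbitrary graph.

Several ingredients are borrowed. Observer based realizations of a controller correspond to splittings of the closed loop poles \cite{BF,AA}, and our reduction encodes an NP-complete problem in the choice of the splitting. In contrast to the hard stabilization problems of \cite{BT}, our gains are unconstrained and stabilization is easy. The optimal protocol uses the predictor of delayed LQG control \cite{Kleinman}, and the lower bound uses orthogonal projection as in team theory \cite{Radner,Barta}. The two least squares problems that arise are known from algebraic multigrid \cite{XZ} and from polynomial consensus iterations \cite{BBG}.

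Section~\ref{sec:prel} fixes notation and Section~\ref{sec:prob} states the two problems. Section~\ref{sec:single} collects results on a single system. Sections~\ref{sec:hard} and~\ref{sec:opt} contain the main theorems. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
The vector of ones is $\one$ and the $i$th unit vector is $e_i$. The Frobenius norm of a matrix is $\|\cdot\|$, and the $\mathcal H_2$ norm of a transfer function is $\|\cdot\|_2$. For a polynomial $p$, the coefficient of $s^k$ is $[p]_k$, and $\|p\|$ is the norm of the coefficient vector.

A signal without an index is the aggregate of the signals of all agents. On such signals an agent matrix $A$ acts as $I\otimes A$, and a graph matrix $L$ acts as $L\otimes I$. Matrices of these two kinds commute.

\subsection{Graph Theory}
The graph is simple, undirected and connected, with $N\ge2$ nodes and edge weights $a_{ij}>0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $K$ denotes the number of distinct nonzero eigenvalues. We have $K=1$ if and only if the graph is complete with equal weights. For a vector or matrix $Z$ we put $\|Z\|_L=\|L^{1/2}Z\|$.

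Let $\dist(i,j)$ be the number of edges of a shortest path from $i$ to $j$, and let $D$ be the diameter. The entry $(L^k)_{ij}$ is zero if $\dist(i,j)>k$. It is nonzero if $\dist(i,j)=k$, since all shortest paths contribute with the same sign. Hence $I,L,\dots,L^D$ are linearly independent, and $D\le K$.

Let $\Delta_k$ be the $0$--$1$ matrix of the pairs at distance $k$. The underlying unweighted graph is \emph{distance-regular} if and only if each $\Delta_k$, $k\le D$, is a polynomial of degree $k$ in $\Delta_1$. Such a graph is regular, and neither the size of a ball nor the number of edges leaving it depends on its center \cite{BCN}. Cycles, hypercubes and complete graphs are examples.

\section{Problem Formulation}\label{sec:prob}

The agents are
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i+Ed_i,\qquad y_i=C_1x_i+D_1d_i,\qquad z_i=C_2x_i+D_2u_i,
\end{equation}
with $x_i\in\RR^n$ and $u_i\in\RR^m$. The following regularity assumptions hold throughout. The pair $(A,B)$ is stabilizable and $(C_1,A)$ is detectable. Every imaginary eigenvalue of $A$ is observable through $C_2$ and controllable from $E$. Finally,
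\[
D_1E^\top=0,\qquad D_1D_1^\top=I,\qquad D_2^\top C_2=0,\qquad D_2^\top D_2=I .
\]
The Riccati equations
\[
A^\top P+PA-PBB^\top P+C_2^\top C_2=0,\qquad AQ+QA^\top-QC_1^\top C_1Q+EE^\top=0
\]
then have stabilizing solutions $P,Q\ge0$. We define
\begin{gather*}
F_0=-B^\top P,\qquad G_0=QC_1^\top,\\
J_0=\tr(E^\top PE)+\tr(F_0QF_0^\top),\qquad g(\tau)=\|F_0e^{A\tau}G_0\|^2 .
\end{gather*}

In order to include nonlinear protocols, we use the stochastic form of the $\mathcal H_2$ cost. The disturbance $d$ is standard Gaussian white noise, equations are understood in the It\^o sense, and to know a measurement on an interval means to know its integral there. The initial states are $N(0,Q)$, independent of each other and of $d$, which makes the Kalman filter stationary. Signals are zero at negative times. The cost is
\begin{equation}\label{eq:cost}
J=\limsup_{t\to\infty}\frac1t\int_0^t\EE\|z(\theta)\|_L^2\,d\theta,\qquad \|z\|_L^2=\sum_{i<j}a_{ij}\|z_i-z_j\|^2 .
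\end{equation}
For a linear time-invariant protocol with exponentially stable disagreement dynamics, $J$ does not depend on the initial states, and it is the squared $\mathcal H_2$ norm used in \cite{JTC}.

The protocols of \cite{JTC} have the form
\begin{equation}\label{eq:jtc}
\dot w=Aw+BLu+G(Ly-C_1w),\qquad u=Fw .
\end{equation}
Such a protocol \emph{synchronizes} the network if, for $d=0$ and all initial states, $x_i-x_j\to0$ and $w_i-w_j\to0$. We denote its cost by $J(F,G)$.

\begin{prob}[\cite{JTC}]\label{p1}
Given $\gamma>0$, find $F$ and $G$ such that \eqref{eq:jtc} synchronizes the network and $J(F,G)<\gamma$.
\end{prob}

If arbitrary messages could be relayed instantly, the graph would not constrain a protocol of free form at all. We therefore introduce \emph{latencies} $h_{ij}$ with
\[
h_{ii}=0,\qquad 0<h_{ij}<\infty\quad(i\ne j),\qquad h_{il}\le h_{ij}+h_{jl}.
\]

\begin{defn}\label{def:prot}
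A \emph{causal protocol} specifies each $u_i(t)$ as a measurable function of $t$ and of the signals $y_i-y_j$ and $u_j$ on $[0,t-h_{ij}]$, $j\neq i$. It is \emph{admissible} if $\EE\int_0^t\|u\|^2<\infty$ for all $t$, and $\sup_t\EE\|x(t)\|_L^2<\infty$.
\end{defn}

Since the latencies are positive, the closed loop is well defined. The main example is \emph{uniform latency}, $h_{ij}=h\dist(i,j)$ with $h>0$. It describes agents that measure output differences with their neighbors and exchange arbitrary messages with them, when measurements and messages both need time $h$ to cross an edge. Indeed, $y_i-y_j$ is obtained by adding differences along a shortest path, and every message is a function of the data of its sender.

For uniform latency we also consider a subclass that retains the architecture of \eqref{eq:jtc}, in which the message of agent $i$ is $u_i$.

\begin{defn}
A \emph{linear diffusive protocol} has the form
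\[
\begin{pmatrix}u_i\\ \xi_i\end{pmatrix}(t)=\int_{[0,\infty)}\mathcal K(d\theta)\sum_{j}a_{ij}\begin{pmatrix}y_i-y_j\\ \xi_i-\xi_j\end{pmatrix}(t-h-\theta).
\]
Here $\xi_i$ is a message of any finite dimension, and $\mathcal K$ is a locally finite matrix measure common to all agents. The columns of $\mathcal K$ that act on the measurements have a locally bounded density.
\end{defn}

\begin{prob}\label{p2}
Minimize $J$ over all admissible causal protocols. For uniform latency, also minimize $J$ over the admissible linear diffusive protocols.
\end{prob}

\section{$\mathcal H_2$ Control by Dynamic Output Feedback for a Single System}\label{sec:single}

Consider one system \eqref{eq:agent} with the controller $\dot w=Aw+Bu+G(y-C_1w)$, $u=Fw$. Its closed loop characteristic polynomial is
\[
\Phi_{F,G}=\det(sI-A-BF)\det(sI-A+GC_1).
\]
If this polynomial is Hurwitz, let $T_{F,G}$ be the transfer matrix from $d$ to $z$, and put $J_1(F,G)=\|T_{F,G}\|_2^2$. Let $a=\det(sI-A)$ and $\Phi_{\rm opt}=\Phi_{F_0,G_0}$. Let $P_{zu}$ and $P_{yd}$ be the open loop transfer matrices from $u$ to $z$ and from $d$ to $y$. We first recall two classical results.

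\begin{prop}[{\cite[Chapters 13 and 14]{ZDG}}]\label{prop:h2}
If $\Phi_{F,G}$ is Hurwitz, then $J_1(F,G)=J_0+\|T_{F,G}-T_{F_0,G_0}\|_2^2$. If $u$ and $y$ are scalar, then on the imaginary axis
\[
|\det(sI-A-BF_0)|=|a|\,\|P_{zu}\|,\qquad |\det(sI-A+G_0C_1)|=|a|\,\|P_{yd}\| .
\]
\end{prop}

\begin{prop}[{\cite[Chapter 5]{Astrom}}]\label{prop:routh}
Let $\Phi$ be a real polynomial of degree $2n$ with $[\Phi]_{2n},[\Phi]_{2n-1}>0$, let $\Phi^{\rm o}$ be its odd part, and let $q$ be a real polynomial with $\deg q<2n$. Put
\[
\Phi^\flat=\Phi-\frac{[\Phi]_{2n}}{[\Phi]_{2n-1}}\,s\Phi^{\rm o},\qquad q^\flat=q-\frac{[q]_{2n-1}}{[\Phi]_{2n-1}}\,\Phi^{\rm o}.
\]
Then $\Phi$ is Hurwitz if and only if $\Phi^\flat$ is, and in that case
\[
\Big\|\frac q\Phi\Big\|_2^2=\frac{[q]_{2n-1}^2}{2[\Phi]_{2n}[\Phi]_{2n-1}}+\Big\|\frac{q^\flat}{\Phi^\flat}\Big\|_2^2 .
\]
\end{prop}

For scalar systems the cost depends on $F$ and $G$ only through $\Phi_{F,G}$.

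\begin{lem}\label{lem:siso}
Let $u$ and $y$ be scalar, and let $C_1(sI-A)^{-1}B=b/a$ with $a,b$ coprime. For a polynomial $p$, let $\cN p$ be the polynomial of degree less than $n$ with $b\,\cN p\equiv p \pmod a$. If $\Phi$ is a nonzero scalar multiple of a Hurwitz polynomial $\Phi_{F,G}$, then
\[
J_1(F,G)=J_0+\Big\|\frac{(\cN\Phi)\Phi_{\rm opt}-(\cN\Phi_{\rm opt})\Phi}{a\Phi}\Big\|_2^2 ,
\]
and the numerator is divisible by $a$.
\end{lem}
\begin{proof}
The quotient is invariant under scaling, so take $\Phi=\Phi_{F,G}$. Write the controller as $-\pi/\alpha$, where $\alpha$ is its characteristic polynomial. Then $a\alpha+b\pi=\Phi$, so $\pi=\cN\Phi$. Closing the loop gives
\[
T_{F,G}-T_{F_0,G_0}=-P_{zu}\,a\Big(\frac{\cN\Phi}{\Phi}-\frac{\cN\Phi_{\rm opt}}{\Phi_{\rm opt}}\Big)P_{yd}.
\]
By Proposition~\ref{prop:h2}, $\|P_{zu}\|\|P_{yd}\|=|\Phi_{\rm opt}|/|a|^2$ on the imaginary axis, and the formula follows. The numerator times $b$ vanishes modulo $a$, which proves divisibility.
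\end{proof}

The next lemma will be used to stabilize the common component of the inputs, which the cost \eqref{eq:cost} does not penalize.

\begin{lem}\label{lem:tail}
For each $T>0$ there exist $T'>T$ and a bounded $R:[T,T']\to\RR^{m\times m}$ such that every locally bounded $\bar u$ with
\[
\bar u(t)-\int_0^TF_0e^{A\tau}B\bar u(t-\tau)\,d\tau-\int_T^{T'}R(\tau)\bar u(t-\tau)\,d\tau\to0\qquad(t\to\infty)
\]
tends to zero.
\end{lem}
\begin{proof}
We work in the convolution algebra of integrable matrix functions on $[0,\infty)$, with a unit $1$ adjoined. Restriction to $[0,T]$ is a continuous homomorphism. Let $f(\tau)=F_0e^{A\tau}B$ on $[0,T]$ and $f=0$ elsewhere. On $[0,T]$ we have $\|f^{*k}\|_\infty\le\|f\|_\infty^kT^{k-1}/(k-1)!$. Thus $\ell=-\sum_{k\ge1}f^{*k}/k$ converges uniformly there, and $\exp\ell=1-f$ on $[0,T]$.

Extend $\ell$ by zero. Then $\exp\ell$ is invertible in the full algebra and equals $1-f-R$, where $R$ is bounded, integrable and supported on $[T,\infty)$. The invertible elements form an open set, so we may truncate $R$ at a large $T'$. Now $(1-f-R)*\bar u$ is bounded and tends to zero, and convolution with the inverse preserves these properties.
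\end{proof}

\section{Complexity of Distributed $\mathcal H_2$ Control by Observer Based Protocols}\label{sec:hard}

In this section we treat Problem~\ref{p1}. By \cite[Lemma 5]{JTC}, the protocol \eqref{eq:jtc} synchronizes the network if and only if $\Phi_{\lambda_iF,G}$ is Hurwitz for $i=2,\dots,N$, and then
\begin{equation}\label{eq:modes}
J(F,G)=\sum_{i=2}^N\lambda_iJ_1(\lambda_iF,G)\ \ge\ \tr(L)J_0 .
\end{equation}
By Lemma~\ref{lem:siso}, the cost of one mode does not depend on how its poles are divided between feedback and observer. The sensitivity of that cost to $\lambda_i$ does. We will construct agents for which finding the best division is a subset sum problem.

Fix a graph with rational weights and $K\ge2$. In this section, the constant in $O(\cdot)$ is at most $2^{p(\text{size})}$, where $p$ is a fixed polynomial and ``size'' is the bit length of the instance being reduced. A \emph{small} parameter is $2^{-p'(\text{size})}$ for a sufficiently large fixed polynomial $p'$. We first choose a small $\delta$ and then a small $\beta$. Constants never depend on the parameter currently being chosen. By Cramer's rule, an injective rational matrix of polynomial bit length has a left inverse of norm $O(1)$.

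Call $\sigma\in\{-1,0,1\}^{k+1}$ \emph{balanced} if $\sum_j\sigma_j=0$.

\begin{lem}\label{lem:ss}
Given distinct integers $c_0=0,c_1,\dots,c_k$ with $k\ge5$, and an integer $c_*\ne0$, it is NP-hard to decide whether $\sum_j\sigma_jc_j=c_*$ for some balanced $\sigma$.
\end{lem}
\begin{proof}
Consider a \textsc{Subset Sum} instance \cite{GJ} with positive integers $b_1,\dots,b_\ell$, $\ell\ge2$, and positive target $b_0$. Let $Z=4+\sum_{l=0}^\ell b_l$. Take the $3\ell$ numbers $Z^l+b_l$, $Z^l$, $Z^{\ell+l}$ for $l=1,\dots,\ell$, with coefficients $\sigma_l,\sigma_l',\sigma_l''$, and let $c_*=b_0+\sum_{l=1}^\ell(Z^l-Z^{\ell+l})$.

Reducing modulo successive powers of $Z$ shows that the signed sum equals $c_*$ if and only if $\sum_l\sigma_lb_l=b_0$ and, for all $l$, $\sigma_l+\sigma_l'=1$ and $\sigma_l''=-1$. These conditions force $\sigma_l\in\{0,1\}$ and imply balance. Finally, subtracting one of the numbers from all of them does not change balanced sums.
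\end{proof}

For such an instance define $n=2k+3$ and
\[
\psi_j=s^2+\frac{s}{(1+\delta c_j)\big(1+\frac54\delta^2(c_j^2-2c_*c_j)\big)}+1+\delta c_j,\qquad \psi=\prod_{j=0}^k\psi_j,
\]
\[
a=s\,\psi(-s),\qquad \Theta=(s+1)\psi^2,\qquad \pi_0=\psi/\psi_0+\delta^3 .
\]
The polynomials $a,\Theta,\pi_0$ are monic, of degrees $n$, $2n-1$ and $n-3$. For small $\delta$, the $\psi_j$ are distinct Hurwitz polynomials with nonreal roots, close to $\psi_0=s^2+s+1$. Since $n-1$ is even, the real monic divisors of $\Theta$ of degree $n-1$ are exactly
\[
\phi_\sigma=\prod_j\psi_j^{1+\sigma_j},\qquad\sigma\text{ balanced}.
\]

\begin{lem}\label{lem:psi}
For small $\delta$, the polynomial $\pi_0$ is coprime to $a\Theta$, and for balanced $\sigma$
\begin{equation}\label{eq:psi}
\Psi(\sigma):=\Big\|\frac{\pi_0}{\phi_\sigma}\Big\|_2^2=\frac12+\frac58\delta^2\Big[\Big(\sum_j\sigma_jc_j-c_*\Big)^2-c_*^2\Big]+O(\delta^3).
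\end{equation}
\end{lem}
\begin{proof}
At $0$, at $-1$ and at the roots of $\psi(-s)$ we have $|\pi_0|\ge1-O(\delta)$. At the roots of $\psi_j$, $j\ge1$, we have $\pi_0=\delta^3$. At those of $\psi_0$ we have $\pi_0=\delta^3+O(\delta^k)\neq0$. This proves coprimeness.

For a bounded function $f$ of $\omega$, write $\langle f\rangle=\frac1{2\pi}\int f(\omega)|\psi_0(i\omega)|^{-2}d\omega$. Uniformly on the imaginary axis,
\[
f_j:=|\psi_0/\psi_j|^2-1=\delta c_jf_*+O(\delta^2),\qquad f_*=\frac{4\omega^2-2}{\omega^4-\omega^2+1}.
\]
The identity $\|1/(s^2+\alpha s+\alpha')\|_2^2=1/(2\alpha\alpha')$ gives $\langle1\rangle=\frac12$ and $\langle f_j\rangle=\frac58\delta^2(c_j^2-2c_*c_j)$. For $x$ near zero it also gives
\[
\big\langle(1-xf_*)^{-1}\big\rangle=\tfrac12\big[(1+2x)(2\sqrt{1+2x}-1-4x)\big]^{-1/2}=\tfrac12+\tfrac54x^2+O(x^3),
\]
so $\langle f_*^2\rangle=\frac54$. As $\sigma$ is balanced,
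\begin{align*}
\Psi(\sigma)&=\Big\langle\prod_j(1+f_j)^{\sigma_j}\Big\rangle+O(\delta^3)\\
&=\Big\langle1+\sum_j\sigma_jf_j-\tfrac12\sum_j\sigma_jf_j^2+\tfrac12\Big(\sum_j\sigma_jf_j\Big)^2\Big\rangle+O(\delta^3).
\end{align*}
Substituting the averages found above yields \eqref{eq:psi}.
\end{proof}

We fix a small $\delta$ for which $\frac14\le\Psi\le1$, $\delta^2c_*^2\le\frac14$, and the remainder in \eqref{eq:psi} is at most $\delta^2/8$ in modulus. For small $\beta$ let
\[
\epsilon=\beta^2,\qquad \Phi_*=(1+\epsilon s)\Theta,\qquad \pi_*=\pi_0+\beta s^{n-1}.
\]
Both $\Phi_*$ and $\pi_*$ are coprime to $a$. So there is a unique $b$ of degree less than $n$ with $b\pi_*\equiv\Phi_*\pmod a$, and $b$ is coprime to $a$.

We now define the agent. Let $(A,B,C_1)$ be the controller canonical realization of $b/a$, which is minimal. Take $D_1=(0\ \ 1)$ and $D_2=(0\ \ 1)^\top$, and determine $C_2$ and $E$ from
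\[
P_{zu}=\begin{pmatrix}\psi/(\epsilon a)\\1\end{pmatrix},\qquad P_{yd}=\begin{pmatrix}\psi/a&1\end{pmatrix}.
\]
These data are rational, are computable in polynomial time, and satisfy the regularity assumptions. By Proposition~\ref{prop:h2}, the matrices $A+BF_0$ and $A-G_0C_1$ have characteristic polynomials $(s+1/\epsilon)\psi$ and $(s+1)\psi$. Hence $\Phi_{\rm opt}=\Phi_*/\epsilon$. Moreover, $J_0$ can be computed in polynomial time by pole placement and a Lyapunov equation.

The graph enters through
\[
\bar\lambda=\frac{\tr L}{N-1},\qquad t_i=\frac{\bar\lambda}{\lambda_i}-1,\qquad \Lambda=\sum_{i=2}^N\lambda_it_i^2>0,
\]
where we note that $\sum_{i\ge2}\lambda_it_i=0$. With $\rho_i=\rho(1+t_i)$, define
\begin{equation}\label{eq:H}
H(x)=\min_{\rho>0}\Big\{\sum_{i=2}^N\lambda_i\frac{(1-\rho_i)^2}{2\rho_i}+\Lambda x\rho^2\Big\},\qquad 0\le x\le1 .
\end{equation}
The expression in braces equals $\tr(L^2)/(2\bar\lambda\rho)+(\rho/2-1)\tr L+\Lambda x\rho^2$. It is convex in $\rho$ and has rational coefficients, and its minimizer lies in a compact subinterval of $(0,\infty)$ that depends only on the graph. Consequently $H$ can be evaluated to any number of digits in polynomial time, and $H(x')-H(x)\ge c(x'-x)$ for $x'\ge x$, with a fixed $c>0$.

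\begin{lem}\label{lem:inf}
For this agent, the infimum of $J(F,G)$ over all synchronizing gains is
\[
\tr(L)J_0+H\big(\min_{\sigma\ {\rm balanced}}\Psi(\sigma)\big)+O(\beta).
\]
\end{lem}
\begin{proof}
On polynomials of degree at most $2n$ define the linear map
\[
\cM p=\big((\cN p)\Phi_*-\pi_*p\big)/a .
\]
Its values have degree less than $2n$. We have $\cN\Phi_*=\pi_*$ and $\cM\Phi_*=0$, and $\cM(a\chi)=-\pi_*\chi$ if $\deg\chi\le n$.

Since $\cN p\equiv\pi_*\Phi_*^{-1}p\pmod a$, both maps are also defined at $\beta=0$, and $\cN=O(1)$ and $\cM=\cM_0+O(\beta)$. If $\cM_0p=0$, then $\Theta$ divides $\pi_0p$ and hence $p$. Conversely, at $\beta=0$ we have $\cN\Theta=\pi_0$ and $\cN(s\Theta)=s\pi_0$. Thus $\ker\cM_0=\operatorname{span}\{\Theta,s\Theta\}$, and $p\mapsto(\cM_0p,[p]_{2n},[p]_{2n-1})$ is injective. For small $\beta$ it follows that
\begin{equation}\label{eq:rigid}
\|p\|=O\big(\|\cM p\|+|[p]_{2n}|+|[p]_{2n-1}|\big).
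\end{equation}

By pole placement, the gains correspond bijectively to pairs of real monic polynomials of degree $n$,
\[
\phi=\det(sI-A-\bar\lambda BF),\qquad \chi=\det(sI-A+GC_1).
\]
Since $BF$ has rank at most one, $\det(sI-A-\lambda_iBF)=(\lambda_i/\bar\lambda)(\phi+t_ia)$. For any scale factor $\kappa>0$ put $\Phi=\kappa\phi\chi$ and $\Phi_i=\Phi+t_i\kappa a\chi$. The gains are synchronizing if and only if all $\Phi_i$ are Hurwitz. In that case \eqref{eq:modes} and Lemma~\ref{lem:siso} give
\begin{equation}\label{eq:excess}
\mathcal E:=J(F,G)-\tr(L)J_0=\frac1{\epsilon^2}\sum_{i=2}^N\lambda_i\Big\|\frac{\cM\Phi_i}{\Phi_i}\Big\|_2^2,\qquad \cM\Phi_i=\cM\Phi-t_i\kappa\pi_*\chi .
\end{equation}
For the lower bound it suffices to consider synchronizing gains with $\mathcal E\le H(1)+1$.

\emph{Step 1: the closed loop polynomials.} Choose $\kappa$ such that $\max_i\|\Phi_i\|=1$. Every $f\in\mathcal H_2$ satisfies $|f(s)|\le\|f\|_2$ for real $s\ge1$. Applying this to $\cM\Phi_i/\Phi_i$ at $s=1,\dots,2n$ and interpolating gives $\cM\Phi_i=O(\epsilon)$.

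Two of the $t_i$ differ, so $\cM\Phi$ and $\kappa\pi_*\chi$ are both $O(\epsilon)$. Hence $\kappa\chi=O(\epsilon)$, which gives $[\Phi]_{2n}=\kappa=O(\epsilon)$ and $\Phi_i=\Phi+O(\epsilon)$. Let $\alpha=[\Phi]_{2n-1}$. It is positive because $\Phi$ is a convex combination of the $\Phi_i$, which have positive coefficients. Applying \eqref{eq:rigid} to $\Phi-\alpha\Phi_*$ gives $\Phi=\alpha\Phi_*+O(\epsilon)$. As $\|\Phi\|=1+O(\epsilon)$, also $1/\alpha=O(1)$. We divide $\kappa$ by $\alpha$ and write the new factor as $\kappa=\epsilon\rho$. Then
\begin{equation}\label{eq:near}
\Phi=\Phi_*+O(\epsilon),\qquad\Phi_i=\Phi_*+O(\epsilon),\qquad\rho\chi=O(1).
\end{equation}

\emph{Step 2: the cost.} Put $q=\cM\Phi/\epsilon$ and $q_i=\cM\Phi_i/\epsilon=q-t_i\rho\pi_*\chi$. These polynomials are $O(1)$. We have $[\Phi_i]_{2n}=\epsilon\rho_i$, $[\Phi_i]_{2n-1}=1+O(\epsilon)$ and $\cN\Phi_i=\pi_*+O(\epsilon)$. Therefore
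\[
[q_i]_{2n-1}=[\cN\Phi_i]_{n-1}-\beta\rho_i=\beta\big(1-\rho_i+O(\beta)\big).
\]
Since $\beta^2=\epsilon$, Proposition~\ref{prop:routh} gives
\[
\Big\|\frac{q_i}{\Phi_i}\Big\|_2^2=\frac{(1-\rho_i+O(\beta))^2}{2\rho_i(1+O(\epsilon))}+\Big\|\frac{q_i^\flat}{\Phi_i^\flat}\Big\|_2^2 .
\]
The left side is $O(1)$. So $1/\rho=O(1)$, and then $\chi=O(1)$.

Let $\tilde q$ be $q$ without its term of degree $2n-1$. Then $q_i^\flat=\tilde q-t_i\rho\pi_0\chi+O(\beta)$, with degree at most $2n-2$, and $\Phi_i^\flat=\Theta+O(\epsilon)$, with degree $2n-1$. Also $(1+|\omega|)^{2n-1}=O(|\Theta(i\omega)|)$, so these errors change the squared norm by $O(\beta)$. When we sum over $i$, the cross terms cancel because $\sum_i\lambda_it_i=0$. We obtain
\begin{equation}\label{eq:expand}
\mathcal E=\sum_{i=2}^N\lambda_i\frac{(1-\rho_i)^2}{2\rho_i}+\tr(L)\Big\|\frac{\tilde q}{\Theta}\Big\|_2^2+\Lambda\rho^2\Big\|\frac{\pi_0\chi}{\Theta}\Big\|_2^2+O(\beta).
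\end{equation}

\emph{Step 3: the observer poles.} The roots of $\Theta$ have multiplicity at most two, and the reciprocals of the distances between distinct roots are $O(1)$. We have $\Phi=\Theta+O(\beta^2)$. By Rouch\'e's theorem there are disjoint discs of a common radius $O(\beta)$ about the roots of $\Theta$, each containing as many roots of $\Phi$ as of $\Theta$.

The sum of all roots of $\Phi$ is $-1/(\epsilon\rho)$, so the one remaining root is $-1/(\epsilon\rho)+O(1)$. For small $\beta$ it cannot be a root of the monic polynomial $\chi=O(1)$. Since $\chi$ is real and divides $\Phi$, it is within $O(\beta)$ of a real monic divisor of $\Theta$ of degree $n$. Thus $\chi=\Theta/\phi_\sigma+O(\beta)$ for some balanced $\sigma$, and \eqref{eq:expand} gives $\mathcal E\ge H(\Psi(\sigma))-O(\beta)$.

\emph{Step 4: the upper bound.} Given a balanced $\sigma$, let $\rho$ attain the minimum in \eqref{eq:H} for $x=\Psi(\sigma)$. Take
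\[
\phi=\big(s+1/(\epsilon\rho)\big)\phi_\sigma,\qquad\chi=\Theta/\phi_\sigma,\qquad\kappa=\epsilon\rho .
\]
Then $\Phi=\Phi_*+\epsilon(\rho-1)s\Theta$, so \eqref{eq:near} holds. Each $\Phi_i^\flat=\Theta+O(\epsilon)$ is Hurwitz, and hence so is each $\Phi_i$. The computation leading to \eqref{eq:expand} applies, and $q=(\rho-1)\cM(s\Theta)=O(\beta)$. Therefore $\mathcal E=H(\Psi(\sigma))+O(\beta)$.
\end{proof}

\begin{thm}\label{thm:hard}
Fix a connected graph with rational weights.
\begin{enumerate}[(i)]
\item If the graph is complete with equal weights, then $F=F_0/\lambda_2$ and $G=G_0$ minimize $J(F,G)$ over all synchronizing gains, and Problem~\ref{p1} is solvable if and only if $\gamma>\tr(L)J_0$.
\item For every other graph it is NP-hard to decide, given rational agent matrices and a rational $\gamma$, whether Problem~\ref{p1} is solvable. This holds for agents that satisfy the regularity assumptions and have scalar $u_i$ and $y_i$. The state dimension is part of the input.
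\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from \eqref{eq:modes}. For (ii), let $x_0=\frac12-\frac58\delta^2c_*^2$. By Lemma~\ref{lem:psi}, $\min\Psi\le x_0+\delta^2/8$ if the instance of Lemma~\ref{lem:ss} is solvable, and $\min\Psi\ge x_0+\delta^2/2$ otherwise. Compute a rational $\gamma$ within $\beta$ of $\tr(L)J_0+H(x_0+\delta^2/4)$. For small $\beta$, this error and the one in Lemma~\ref{lem:inf} add up to less than $c\delta^2/8$. The infimum of $J(F,G)$ is then below $\gamma$ if and only if the instance is solvable.
\end{proof}

\begin{rem}
Unless $\mathrm P=\mathrm{NP}$, no formula for the optimal cost in the class \eqref{eq:jtc} can be evaluated in time polynomial in the size of the data and the number of digits, even for three agents on a path. The proof also shows that the Kalman gain need not be optimal in this class. It corresponds to $\sigma=0$, and since $c_*\ne0$, no choice of $F$ meets the bound $\gamma$ with $G=G_0$, even on the solvable instances. The gap in the reduction is exponentially small, so approximation algorithms are not excluded.
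\end{rem}

\section{Optimal Distributed $\mathcal H_2$ Control under Link Latency}\label{sec:opt}

We now turn to Problem~\ref{p2}. The subspaces of $\RR^{N\times N}$
\[
\cS(\tau)=\{Z: Z\one=0,\ Z_{ij}=0\text{ if }h_{ij}>\tau\},\qquad \cS^{\rm d}(\tau)=\operatorname{span}\{L^k:1\le k\le\tau/h\}
\]
describe what the two classes of protocols can compute linearly from data of age $\tau$. Put
\begin{equation}\label{eq:r}
r(\tau)=\min_{I-W\in\cS(\tau)}\|W\|_L^2,\qquad r^{\rm d}(\tau)=\min_{I-W\in\cS^{\rm d}(\tau)}\|W\|_L^2 .
\end{equation}
These problems do not involve the agents. The first is the energy minimizing partition of unity problem of \cite{XZ}. The second is solved by the residual polynomials of the conjugate gradient method for $LZ=L$. We include the short solutions.

Let $T_0=\min_j\max_ih_{ij}$, with the minimum attained at $j=o$. For $\tau<T_0$ each set $\{i:h_{ij}\le\tau\}$ is a proper subset of the nodes, so the corresponding principal submatrix of $L$ is positive definite. Let $\Gamma_j(\tau)$ be its inverse, padded with zeros to size $N\times N$. The sets cover the nodes, so $\Gamma(\tau)=\sum_j\Gamma_j(\tau)$ is positive definite.

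\begin{lem}\label{lem:graph}
\begin{enumerate}[(i)]
\item For $\tau<T_0$ the first problem in \eqref{eq:r} has a unique minimizer $W(\tau)$, with
\[
W(\tau)e_j=\Gamma_j(\tau)\Gamma(\tau)^{-1}\one,\qquad r(\tau)=\one^\top\Gamma(\tau)^{-1}\one .
\]
A feasible $W$ is this minimizer if and only if there is a $\mu\in\RR^N$ with $(LW)_{ij}=\mu_i$ whenever $h_{ij}\le\tau$. In that case $r(\tau)=\one^\top\mu$. For $\tau\ge T_0$, the matrix $W(\tau)=\one e_o^\top$ is a minimizer and $r(\tau)=0$.
\item For $kh\le\tau<(k+1)h$ the second problem has a minimizer $p_k(L)$, with $\deg p_k\le k$, and value $r^{\rm d}_k$. For $k<K$, let $\mathsf H_k=(\tr L^{l+l'+1})_{l,l'=0}^k$. Then $r^{\rm d}_k=1/(\mathsf H_k^{-1})_{00}>0$, and the coefficient vector of $p_k$ is $r^{\rm d}_k$ times the first column of $\mathsf H_k^{-1}$. For $k\ge K$ we have $p_k(L)=\one\one^\top/N$ and $r^{\rm d}_k=0$.
\end{enumerate}
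\end{lem}
\begin{proof}
(i) If $W$ is feasible and satisfies the stated condition, then $\tr(Z^\top LW)=\mu^\top Z\one=0$ for all $Z\in\cS(\tau)$. So $W$ is optimal, with value $\mu^\top W\one=\one^\top\mu$. The displayed matrix is feasible and satisfies the condition with $\mu=\Gamma^{-1}\one$. If $Z\in\cS(\tau)$ and $\|Z\|_L=0$, then every column of $Z$ is constant and has a zero entry. This gives uniqueness. The case $\tau\ge T_0$ is immediate.

(ii) The feasible matrices are the $p(L)$ with $\deg p\le k$ and $p(0)=1$, and $\|p(L)\|_L^2$ is the quadratic form of $\mathsf H_k$ in the coefficients of $p$. For $k<K$ it is positive definite, since a nonzero polynomial of degree less than $K$ cannot vanish at $K$ points. Minimizing subject to $p(0)=1$ gives the formulas. For $k\ge K$, take the product of $1-s/\lambda$ over the distinct nonzero eigenvalues $\lambda$.
\end{proof}

Next we bound the cost from below. Write $x=x^0+x^u$, where $x^u(t)=\int_0^te^{A\tau}Bu(t-\tau)\,d\tau$ and $x^0$ is the uncontrolled state. For the analysis only, we introduce the Kalman filter that has access to the absolute outputs:
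\[
\dot{\hat x}=A\hat x+Bu+G_0\nu,\qquad\nu=y-C_1\hat x,\qquad\hat x(0)=0 .
\]
The innovation $\nu$ and the error $x-\hat x$ do not depend on $u$. By the Kalman--Bucy theorem, $\nu$ is standard white noise, and $x(t)-\hat x(t)$ is $N(0,I\otimes Q)$ and independent of $\nu$ on $[0,t]$. Moreover,
\begin{equation}\label{eq:xhat}
\hat x=\hat x^0+x^u,\qquad \hat x^0(t)=\int_0^te^{A\tau}G_0\nu(t-\tau)\,d\tau,\qquad y=\nu+C_1\hat x^0+C_1x^u .
\end{equation}

\begin{lem}\label{lem:lower}
Every admissible causal protocol satisfies
\begin{equation}\label{eq:square}
J=\tr(L)J_0+\limsup_{t\to\infty}\frac1t\int_0^t\EE\|u-F_0\hat x\|_L^2\,d\theta
\end{equation}
and, for almost every $t$,
\begin{equation}\label{eq:lower}
\EE\|u(t)-F_0\hat x(t)\|_L^2\ge\int_0^tr(\tau)g(\tau)\,d\tau .
\end{equation}
If the protocol is linear diffusive, \eqref{eq:lower} holds with $r^{\rm d}$ in place of $r$.
\end{lem}
\begin{proof}
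Let $\cF_i(t)$ be generated by the signals $\nu_i-\nu_j$ on $[0,t-h_{ij}]$, $j\ne i$. The identity $\nu_j-\nu_l=(\nu_i-\nu_l)-(\nu_i-\nu_j)$ and the triangle inequality give
\begin{equation}\label{eq:nested}
\cF_j(t-h_{ij})\subseteq\cF_i(t).
\end{equation}
We claim that $u_i(t)$ is $\cF_i(t)$-measurable. Let $h_0=\min_{i\ne j}h_{ij}$. For $t<h_0$ the inputs are deterministic. Suppose that the claim holds up to time $t-h_0$. By \eqref{eq:nested}, the signals $u_i$ and $u_j$ on $[0,t-h_{ij}]$, $j\ne i$, are $\cF_i(t)$-measurable. By \eqref{eq:xhat}, so is $y_i-y_j$ on that interval. The claim follows by induction.

In particular, $u(t)$ is a function of $\nu$ on $[0,t]$. It\^o's formula for $x^\top(L\otimes P)x$ and the Riccati equation give
\[
\EE\int_0^t\|z\|_L^2\,d\theta+\EE\big[x^\top(L\otimes P)x\big]_0^t=t\,\tr(L)\tr(E^\top PE)+\EE\int_0^t\|u-F_0x\|_L^2\,d\theta .
\]
The boundary term is bounded by admissibility. By independence of the estimation error,
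\[
\EE\|u-F_0x\|_L^2=\EE\|u-F_0\hat x\|_L^2+\tr(L)\tr(F_0QF_0^\top).
\]
This proves \eqref{eq:square}.

Now fix $t$ with $\EE\|u(t)\|^2<\infty$, and put $v=u(t)-F_0x^u(t)$. Then $v_i$ is $\cF_i(t)$-measurable, and $u(t)-F_0\hat x(t)=v-F_0\hat x^0(t)$. Let $\mathcal W$ be the Gaussian space of Wiener integrals of $\nu$ on $[0,t]$, and let $\mathcal W_i$ be the closed subspace spanned by the generators of $\cF_i(t)$.

An element of $\mathcal W$ orthogonal to $\mathcal W_i$ is centered and independent of $\cF_i(t)$, so it is orthogonal to the entries of $v_i$. The projections of these entries onto $\mathcal W$ therefore lie in $\mathcal W_i$. This means that the projection of $v$ is
\begin{equation}\label{eq:kernel}
\int_0^tZ(\tau)\nu(t-\tau)\,d\tau,\qquad Z(\tau)=\sum_{l,l'}Z^{ll'}(\tau)\otimes e_le_{l'}^\top,\qquad Z^{ll'}(\tau)\in\cS(\tau),
\end{equation}
where $l$ and $l'$ index the input and measurement channels of an agent. The projection fixes $\hat x^0(t)$ and commutes with $L^{1/2}$. Writing $f_{ll'}(\tau)$ for the entries of $F_0e^{A\tau}G_0$, the It\^o isometry gives
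\[
\EE\|v-F_0\hat x^0(t)\|_L^2\ge\int_0^t\sum_{l,l'}\big\|f_{ll'}(\tau)I-Z^{ll'}(\tau)\big\|_L^2\,d\tau\ge\int_0^tr(\tau)\sum_{l,l'}f_{ll'}(\tau)^2\,d\tau .
\]
The last step holds because $\cS(\tau)$ is a linear space. This is \eqref{eq:lower}.

For a linear diffusive protocol, let $\mathcal D$ be the operator $(\mathcal Df)(t)=Lf(t-h)$. Every other operator in the closed loop is a causal convolution applied identically at each node, and so commutes with $\mathcal D$. Repeated substitution, using \eqref{eq:xhat}, gives
\[
u-F_0x^u=\sum_{k\ge1}\mathcal D^k(U_k*\nu)
\]
with locally bounded agent kernels $U_k$. The sum is finite on bounded intervals. Thus $v$ has the form \eqref{eq:kernel} with $Z^{ll'}(\tau)\in\cS^{\rm d}(\tau)$, and the same estimate applies.
\end{proof}

The bound \eqref{eq:lower} treats each age $\tau$ separately. We now show that one synchronizing protocol meets it for all ages at once. Let $M$ be a graph matrix with $N$ columns and $M\one=0$. Let $X$ be a piecewise constant graph matrix on $[0,T]$, put $W(\tau)=I-X(\tau)M$, and take $T'$ and $R$ from Lemma~\ref{lem:tail}. Consider
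\begin{equation}\label{eq:prot}
\begin{aligned}
\dot w&=Aw+BMu+G_0\eta,\qquad\eta=My-C_1w,\\
u(t)&=F_0e^{AT}X(T)w(t-T)+\int_0^TF_0e^{A\tau}\big(Bu(t-\tau)+G_0X(\tau)\eta(t-\tau)\big)\,d\tau\\
&\quad+\int_T^{T'}R(\tau)W(T)u(t-\tau)\,d\tau .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:upper}
Suppose that $W(T)=\one\omega^\top$ for some $\omega\in\RR^N$. With zero initial memory, \eqref{eq:prot} satisfies the moment conditions of Definition~\ref{def:prot} and has cost
\[
J=\tr(L)J_0+\int_0^T\|W(\tau)\|_L^2\,g(\tau)\,d\tau .
\]
If $d=0$, then for all initial states and every bounded initial memory, $x_i-x_j\to0$ exponentially, $w\to0$ and $u\to0$.
\end{lem}
\begin{proof}
With zero initial memory, $w=M\hat x$ and $\eta=M\nu$. Variation of constants gives
\[
\hat x(t)=e^{AT}\hat x(t-T)+\int_0^Te^{A\tau}(Bu+G_0\nu)(t-\tau)\,d\tau .
\]
Subtracting $F_0\hat x(t)$ from $u(t)$ and using $XM=I-W$, we find
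\[
u(t)-F_0\hat x(t)=-\int_0^TF_0e^{A\tau}G_0W(\tau)\nu(t-\tau)\,d\tau+\one\otimes c(t),
\]
where the last term collects the terms containing $W(T)$. It is annihilated by $L^{1/2}$, so
\[
\EE\|u(t)-F_0\hat x(t)\|_L^2=\int_0^{\min(t,T)}\|W(\tau)\|_L^2\,g(\tau)\,d\tau .
\]
In particular, $\EE\|u-F_0x\|_L^2$ is bounded. Since $\dot x=(A+BF_0)x+B(u-F_0x)+Ed$, so is $\EE\|x\|_L^2$. The input is a convolution of $\nu$ with a locally bounded kernel, so $\EE\int_0^t\|u\|^2<\infty$. The proof of \eqref{eq:square} therefore applies and gives the cost.

Now let $d=0$. The error $Mx-w$ has dynamics matrix $A-G_0C_1$, and $\eta=C_1(Mx-w)$. Let $\bar u=\omega^\top u$, and note that $\omega^\top\one=1$ because $W(T)\one=\one$. For large $t$, up to exponentially decaying terms,
\begin{equation}\label{eq:free}
\begin{aligned}
u(t)&=F_0e^{AT}(I-\one\omega^\top)x(t-T)+\int_0^TF_0e^{A\tau}Bu(t-\tau)\,d\tau\\
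&\quad+\one\otimes\int_T^{T'}R(\tau)\bar u(t-\tau)\,d\tau .
\end{aligned}
\end{equation}
The right side is $F_0x(t)$ plus a term common to all agents. Hence $x_i-x_j\to0$ exponentially, and then $w\to0$ since $M\one=0$. Multiplying \eqref{eq:free} by $\omega^\top$ removes the first term, so $\bar u\to0$ by Lemma~\ref{lem:tail}. As $u_i-u_j\to0$, it follows that $u\to0$.
\end{proof}

\begin{thm}\label{thm:opt}
Let the agents satisfy the regularity assumptions, and let the latencies be as in Section~\ref{sec:prob}.
\begin{enumerate}[(i)]
\item The minimum of $J$ over all admissible causal protocols is
\[
J^*=\tr(L)J_0+\int_0^{T_0}\one^\top\Gamma(\tau)^{-1}\one\ \|F_0e^{A\tau}G_0\|^2\,d\tau .
\]
With $T=T_0$ and $W$ from Lemma~\ref{lem:graph}(i), it is attained by
\begin{align*}
\dot w_{ij}&=Aw_{ij}+B(u_i-u_j)+G_0\eta_{ij},\qquad\eta_{ij}=y_i-y_j-C_1w_{ij}\qquad(j\neq i),\\
u_i(t)&=F_0e^{AT}w_{io}(t-T)+\int_0^TF_0e^{A\tau}\Big(Bu_i(t-\tau)+G_0\sum_{j\ne i}W_{ij}(\tau)\eta_{ij}(t-\tau)\Big)d\tau\\
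&\quad+\int_T^{T'}R(\tau)u_o(t-\tau)\,d\tau ,
\end{align*}
where $w_{oo}=0$.
\item For uniform latency, the minimum over all admissible linear diffusive protocols is
\[
J^*_{\rm d}=\tr(L)J_0+\sum_{k=0}^{K-1}r^{\rm d}_k\int_{kh}^{(k+1)h}\|F_0e^{A\tau}G_0\|^2\,d\tau .
\]
It is attained by \eqref{eq:prot} with $M=L$, $T=Kh$ and $X(\tau)=\tilde p_{\lfloor\tau/h\rfloor}(L)$, where $\tilde p_k(s)=(1-p_k(s))/s$.
\end{enumerate}
For $d=0$, both protocols achieve $x_i-x_j\to0$, $w\to0$ and $u\to0$ from all initial states and every bounded initial memory.
\end{thm}
\begin{proof}
The lower bounds follow from Lemmas~\ref{lem:graph} and~\ref{lem:lower}. By Lemma~\ref{lem:upper}, it remains to check that each protocol is an instance of \eqref{eq:prot} with the minimizing $W$, and that it belongs to the stated class.

(i) Let $M$ have one row $e_i^\top-e_j^\top$ for each ordered pair $i\ne j$. Let $X(\tau)$ have the entry $W_{ij}(\tau)$ in row $i$ and column $(i,j)$, and zeros elsewhere. Since $W\one=\one$, we have $XM=I-W$, and \eqref{eq:prot} becomes the displayed protocol.

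At time $t$, agent $i$ can compute $w_{ij}$ and $\eta_{ij}$ up to time $t-h_{ij}$. It uses them at age $\tau$ only if $W_{ij}(\tau)\ne0$, which implies $\tau\ge h_{ij}$. In the last term it uses $u_o$ only at ages $\tau\ge T_0\ge h_{io}$. The protocol is therefore causal.

(ii) Here $W(\tau)=p_{\lfloor\tau/h\rfloor}(L)$ and $W(T)=\one\one^\top/N$. Include $u_i$ in the message $\xi_i$, and put $\vartheta(t)=\int_0^he^{A\theta}G_0\eta(t-\theta)\,d\theta$. At time $t$, agent $i$ obtains $w_i(t-h)$ and $\vartheta_i(t-h)$ by filtering $(Ly)_i$ and $(Lu)_i$ up to time $t-h$. Since $\tilde p_0=0$, the innovation term in \eqref{eq:prot} equals
\[
\sum_{k=1}^{K-1}F_0e^{Akh}\,\tilde p_k(L)\,\vartheta(t-kh).
\]
For any locally available signal $f$, the messages $\xi^0=f$, $\xi^{l+1}(t)=L\xi^l(t-h)$ produce $L^lf(t-lh)$. With local delays, they thus produce $p(L)f(t-lh)$ whenever $\deg p\le l$. We apply this to $\vartheta(\cdot-h)$, $w(\cdot-h)$ and $u$. As $\deg\tilde p_k\le k-1$ and $\deg p_K=K$, this supplies all nonlocal terms in \eqref{eq:prot}. What remains is a local Volterra equation for $u_i$, with a locally bounded resolvent. All these operations are the same at every node, so the protocol is linear diffusive.
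\end{proof}

\begin{rem}
Theorem~\ref{thm:opt} is a separation principle with three parts. The gains $F_0$ and $G_0$ do not depend on the network, and the weights $W(\tau)$ do not depend on the agents. The weights are computed offline, from the whole network in case (i) and from the Laplacian spectrum in case (ii). The observer in case (ii) is that of \eqref{eq:jtc}, with the Kalman gain. As $h\to0$, both optimal costs tend to the lower bound $\tr(L)J_0$ in \eqref{eq:modes}.
\end{rem}

Finally, we determine when the restriction to linear diffusive protocols is harmless. Distance-regular graphs are known to admit exact averaging in $D$ steps \cite{HJOV}, and the following characterization is in the spirit of the spectral excess theorem \cite{FG}. We write $r_k=r(kh)$.

\begin{thm}\label{thm:drg}
Assume uniform latency and $g\not\equiv0$. Then $J^*_{\rm d}=J^*$ if and only if the graph is distance-regular and all edge weights are equal. In that case, for $k<D$,
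\begin{equation}\label{eq:drg}
r_k=r_k^{\rm d}=N\Big(\sum_{l=0}^k\frac{V_l^2}{\partial_l}\Big)^{-1},
\end{equation}
where $V_l$ is the number of nodes in a ball of radius $l$, and $\partial_l$ is the total weight of the edges leaving it.
\end{thm}
\begin{proof}
Since $\cS^{\rm d}(\tau)\subseteq\cS(\tau)$, we have $r_k^{\rm d}\ge r_k$. The function $g$ is analytic, so it has a positive integral over every interval. Hence $J^*_{\rm d}=J^*$ if and only if $r^{\rm d}_k=r_k$ for all $k$. Put $\Sigma_l=\Delta_0+\dots+\Delta_l$, and let $\mathcal A$ be the algebra of polynomials in $L$. It contains $\Sigma_D=\one\one^\top$.

Suppose that the graph is distance-regular with equal weights. Then $\Sigma_l$ is a polynomial of degree $l$ in $L$, so $r_k^{\rm d}=0$ for $k\ge D$. For $k<D$ let
\[
\bar\mu=\Big(\sum_{l=0}^kV_l^2/\partial_l\Big)^{-1},\qquad W=\bar\mu\sum_{l=0}^k\frac{V_l}{\partial_l}\Sigma_l .
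\]
Then $W\one=\one$, so $I-W\in\cS^{\rm d}(kh)$. Column $j$ of $W$ drops by $\bar\mu V_l/\partial_l$ across every edge that leaves the ball of radius $l\le k$ about $j$. The sum of column $j$ of $LW$ over that ball is therefore $\bar\mu V_l$. This column is constant on spheres about $j$, because $LW$ is a combination of the $\Delta_l$. Thus $(LW)_{ij}=\bar\mu$ for $\dist(i,j)\le k$. By Lemma~\ref{lem:graph}(i), $W$ is optimal in both problems, and \eqref{eq:drg} holds.

Conversely, suppose that $r_k^{\rm d}=r_k$ for all $k$. Then $r^{\rm d}$ vanishes at $T_0$, so $K\le T_0/h\le D\le K$, and these numbers are equal. Every element of $\mathcal A$ is thus a unique polynomial in $L$ of degree at most $D$. By Section~\ref{sec:prel}, its degree is the largest distance at which it has a nonzero entry.

We show by downward induction that $\Delta_{k+1}\in\mathcal A$ for $k=D-1,\dots,1$. By the induction hypothesis, $\Sigma_{k+1}=\Sigma_D-\sum_{l>k+1}\Delta_l$ lies in $\mathcal A$, and its degree is $k+1$. Hence $L^{k+1}$ is constant on the pairs at distance $k+1$.

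The matrix $W=p_k(L)$ is optimal in the first problem of \eqref{eq:r}, so $(LW)_{ij}=\mu_i$ for $\dist(i,j)\le k$. Since $LW$ is symmetric, $k\ge1$ and the graph is connected, all $\mu_i$ equal $r_k/N>0$. As $LW$ has degree at most $k+1$, we obtain
\[
LW=(r_k/N)\,\Sigma_{k+1}-c\,\Delta_{k+1}
\]
for some constant $c$. From $LW\one=0$ we get $c\ne0$, so $\Delta_{k+1}\in\mathcal A$.

It follows that $\Delta_1=\Sigma_D-I-\sum_{l\ge2}\Delta_l$ lies in $\mathcal A$ and has degree one. So the weights are equal, and each $\Delta_k$ is a polynomial of degree $k$ in $\Delta_1$. The graph is therefore distance-regular.
\end{proof}

\section{Illustrative Example}\label{sec:ex}

Consider the example of \cite{JTC}: six agents on a cycle with unit weights, with
\[
A=\begin{pmatrix}-2&2\\-1&1\end{pmatrix},\quad B=D_2=D_1^\top=\begin{pmatrix}0\\1\end{pmatrix},\quad E=\begin{pmatrix}0&0\\ \frac12&0\end{pmatrix},\quad C_1=\begin{pmatrix}1&0\end{pmatrix},\quad C_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
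\]
The Riccati equations give
\[
F_0=\begin{pmatrix}\sqrt6-2&1-\sqrt6\end{pmatrix},\qquad G_0=\begin{pmatrix}\sqrt3-1&\sqrt3/2\end{pmatrix}^\top,\qquad J_0\approx1.7266 .
\]
Since $A^2=-A$, we find $g(\tau)=(1-ce^{-\tau})^2$ with $c=(3-\sqrt6)(1-\sqrt3/2)\approx0.0738$.

A cycle is distance-regular, with $V_l=2l+1$ and $\partial_l=2$ for $l<D$. By \eqref{eq:drg},
\[
r_k=\frac{6N}{(k+1)(2k+1)(2k+3)},\qquad k<D .
\]
For $N=6$ and uniform latency $h$, the optimal cost over all admissible causal protocols is therefore
\[
J^*=12J_0+12\int_0^hg\,d\tau+\frac65\int_h^{2h}g\,d\tau+\frac{12}{35}\int_{2h}^{3h}g\,d\tau .
\]
It is attained by the linear diffusive protocol with
\[
p_1=1-\tfrac3{10}s,\qquad p_2=1-\tfrac45s+\tfrac17s^2,\qquad p_3=(1-s)(1-\tfrac s3)(1-\tfrac s4).
\]
For $h=0.1$ we obtain $J^*\approx21.89$, and $J^*\to12J_0\approx20.72$ as $h\to0$. The smaller bound $16.65$ reported in the arXiv version of \cite{JTC} does not contradict this: it was computed with $E^\top E$ in place of $EE^\top$ in the filter equation.

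\section{Conclusion}\label{sec:concl}

We have given two answers to the question whether distributed $\mathcal H_2$ control by dynamic output feedback has a closed form solution. For observer based protocols with two common gains, exact design is NP-hard on every fixed graph with rational weights, except the uniformly weighted complete graph. For protocols of free form under positive latencies, an optimum exists and is given explicitly by two Riccati equations of agent size and a least squares problem on the graph.

We have not determined how well the optimum in the class \eqref{eq:jtc} can be approximated, or when it is attained. Our closed form also needs measurements to be no faster than messages. Without this assumption the agents can signal through their outputs, and the proof of Lemma~\ref{lem:lower} does not apply.

\end{document}
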